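# Universal switchability of a fixed network by a single response time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study continuous time Hopfield-like networks with a smooth sigmoid and ask which dynamics can be selected by the response time of one node when all other parameters are frozen. For every $n\ge2$ we construct a wiring diagram with $n+N_0$ nodes, where $N_0$ does not depend on $n$, and an open set of parameters on this diagram. Each network in this set has an interval of controller response times with the following property. Take any orientation preserving embedding of the $n$-ball into its interior and any $C^1$ accuracy. For an open dense subset of the interval, the network reproduces the embedding to that accuracy as the return map on a locally attracting invariant manifold. For a residual set of response times all these regimes coexist, and so do the suspensions of all hyperbolic attractors of such embeddings. Each regime can be switched on, from any bounded set of initial states, by a reset and three pulses of the same response time. At least $n+2$ nodes are necessary, so the size is optimal up to an additive constant.

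## 1. Introduction

Gene circuits and neural populations change their behaviour much faster than their wiring. It is therefore natural to ask how many regimes one network can support, and how few nodes must be driven to pass between them. For linear networks the second question belongs to controllability theory [1]. For nonlinear networks one wants to move the state between attractors, a problem often studied numerically [2, 3].

Vakulenko, Morozov and Radulescu [4] treated it rigorously, using the method of realization of vector fields [5, 6]. Given a finite list of structurally stable systems, they build a network of hubs and satellites that rests when the degradation rate of one controller hub is large. For an interval of smaller rates it exhibits the attractors on the list. They call this maximal switchability. Their network is built after the list is known: a new attractor needs new weights and, in general, more satellites. Approximation theorems for recurrent networks [7, 8] have the same order of quantifiers.

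In this paper we reverse that order. The network is fixed first, knowing only the dimension $n$, and its weights may be chosen anywhere in an open set. We show that one response time then gives access to all $n$-dimensional discrete time dynamics, in the sense of $C^1$ approximation of return maps of orientation preserving type. The same response time steers the network into the selected regime, without measuring its state. The number of nodes is $n+O(1)$, whatever the complexity of the dynamics and the accuracy.

Fixed systems with an unlimited repertoire are known in other senses. The network of Siegelmann and Sontag [9] simulates every Turing machine. The polynomial equation of Bournez and Pouly [10] approximates every continuous function of time. Both use exactly specified coefficients, and neither concerns attractors.

The closest results belong to the theory of universal dynamics, where renormalized iterates of one system approximate all maps of a ball. Bonatti and Díaz [11] and Turaev [12] proved this for generic diffeomorphisms in certain open sets. Asaoka, Shinohara and Turaev [13] proved it for generic semigroups in an open set of interval actions. See [14] for recent developments and [15] for a conservative family from celestial mechanics. The genericity theorems allow perturbations in a function space. Here we may vary one number only, the conclusion must hold for every choice of weights in an open set, and the realizations must be attracting.

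The main difficulty is that the weights carry a fixed unknown error, while the required accuracy is unbounded. We overcome it with compositions that cancel the errors of their own factors. This idea is borrowed from inverse-free quantum compilation [16]. We combine it with the covering argument for blenders [17, 18], rescaling near a fixed point as in [19], and the Lie algebra argument of Andersén and Lempert [20]. Stable cycles come from homoclinic tangencies [21–24]. The division of the network into a switching and a generating module follows [4].

## 2. Problem statement and main assumptions

We consider the networks
$$
\frac{du_i}{dt}=\sigma\Big(\sum_{j=1}^N W_{ij}u_j-h_i\Big)-\lambda_iu_i,\qquad i=1,\dots,N. \tag{2.1}
$$

**Assumption 1.** *The function $\sigma$ is $C^\infty$, with $\sigma'>0$, $\sigma(-\infty)=0$ and $\sigma(+\infty)=1$. All $\lambda_i$ are positive. The weight $W_{ij}$ vanishes unless $(j,i)$ is an edge of a given digraph without self-loops.*

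One node is the *controller*. Its rate is denoted by $\xi$, so its response time is $1/\xi$. The vector $\mathbf P$ collects the weights on the edges, the thresholds and the other rates. A *readout* $\pi(u)\in\mathbb R^n$ lists the activities of $n$ output nodes, each shifted and rescaled by fixed constants.

Let $B_r\subset\mathbb R^n$ be the closed ball of radius $r$ about $0$, and let $B=B_1$. A *target* is an orientation preserving $C^1$ embedding $\Phi:B\to\operatorname{int}B$.

**Definition 2.1.** An *$\epsilon$-realization* of $\Phi$ is a compact, forward invariant, asymptotically stable $C^1$ submanifold $\mathcal M\subset\mathbb R^N$ (with corners) with the following properties.

1. It has coordinates $(\varphi,\pi)\in(\mathbb R/T\mathbb Z)\times D$, where $D\supset B$ is a box, and $\dot\varphi=1$.
2. The return map $\tilde\Phi$ of the section $\varphi=0$, written in the coordinate $\pi$, satisfies
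$$\tilde\Phi(D)\subset\operatorname{int}B,\qquad \|\tilde\Phi-\Phi\|_{C^1(B)}<\epsilon .$$

Thus the outputs, sampled once per period, iterate $\tilde\Phi$. The readout does not depend on the target.

## 3. Main results

**Theorem 3.1 (Universal switchability).** *There is $N_0$, depending only on $\sigma$, such that for every $n\ge2$ the following objects exist: a digraph with $n+N_0$ nodes, a controller, a readout, rates $\xi_1,\dots,\xi_4$, and a nonempty open set $\mathcal U$ of parameters. For every $\mathbf P\in\mathcal U$ there is a nonempty open interval $I$ such that:*

**(i)** *For all $\xi\ge\xi_1$ the network has a globally asymptotically stable rest point.*

**(ii)** *For every target $\Phi$ and every $\epsilon>0$, the network has an $\epsilon$-realization $\mathcal M$ of $\Phi$ for all $\xi$ in an open dense subset of $I$.*

**(iii)** *For each such $\xi$ and $\mathcal M$ there are $t_2,t_3,t_4>0$ with the following property. Take any bounded set of initial states and any sufficiently large $t_1$. Hold the controller rate at $\xi_1,\dots,\xi_4$ during consecutive intervals of lengths $t_1,\dots,t_4$, and at $\xi$ afterwards. Then all trajectories starting in this set converge to $\mathcal M$.*

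**Corollary 3.2.** *Fix $\mathbf P\in\mathcal U$. For $\xi$ in a residual subset of $I$, the network realizes every target with every accuracy, and (iii) applies to these realizations. For every hyperbolic attractor $\Lambda$ of every target $\Phi$, this one network has an asymptotically stable invariant set on which its flow is a suspension of a map conjugate to $\Phi|_\Lambda$.*

**Theorem 3.3.** *If a network (2.1) realizes every $n$-dimensional target with every accuracy, possibly for different $\xi$, then $N\ge n+2$.*

*Ideas behind the proof.* The switching module contains a horseshoe. A suitable $\xi$ creates a stable cycle following a prescribed long word in the symbols of this horseshoe. The cycle drives the generating module, which applies to the outputs one map for each letter of the word. These maps are inexact, and each depends on the neighbouring letters. Section 4 deals with inexact maps, Section 5 builds the network, and Section 6 removes the dependence on neighbouring letters and on $\xi$.

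## 4. Realization of prescribed maps by compositions

Throughout, $n\ge2$, and diffeomorphisms are smooth and preserve orientation. We use the disc theorem [25, Ch. 8]: two smooth orientation preserving embeddings of a closed $n$-ball in $\mathbb R^n$ differ by a diffeomorphism of $\mathbb R^n$. Embeddings of class $C^1$ are first approximated by smooth ones.

### 4.1. Available vector fields

Consider a class of $C^k$ maps from open subsets of $\mathbb R^n$ to $\mathbb R^n$. Call it *closed* if it is stable under restriction and composition, and contains every map that is a $C^k$ limit of its members on each relatively compact open part of the domain. A polynomial vector field is *available* if its time-$t$ maps, $t\ge0$, belong to the class.

**Lemma 4.1.** *For a closed class, the available fields form a convex cone, and the fields $X$ with $\pm X$ available form a Lie algebra. If this algebra contains the linear fields, $\partial_1$ and $x_1^2\partial_1$, then the class contains all diffeomorphisms of $\mathbb R^n$.*

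**Proof.** The first assertions follow from the product formulas for the flows of sums and brackets.

The algebra is invariant under $GL_n^+$, because it contains the linear fields. The conjugates of $x_1^d\partial_1$ are the fields $\ell(x)^du$, with $\ell$ linear and $\ell(u)=1$. They span the homogeneous fields of degree $d$. So the algebra contains all fields of degree at most two. The identities
$$
[x_1^2\partial_2,x_1x_2\partial_1]+[x_1^2\partial_2,x_2^2\partial_2]=x_1^3\partial_1,\qquad [x_1^2\partial_1,x_1^d\partial_1]=(d-2)x_1^{d+1}\partial_1
$$
then give all degrees.

A diffeomorphism of $\mathbb R^n$ is isotopic to the identity. On compact sets, the field generating the isotopy can be approximated by polynomial fields that are piecewise constant in time. ∎

### 4.2. A self-correcting composition

For a map $E:B\to\mathbb R^n$ put $jE(x)=E(0)+DE(0)x$ and
$$
\|E\|_2=\max\{|E(0)|,|DE(0)|,\sup|D^2E|\},\qquad \|E\|_3=\max\{\|E\|_2,\operatorname{Lip}D^2E\}.
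$$
For a list of maps we take the maximum over its entries. Fix $\eta=1/100$ and write
$$
\mathcal W(f;e)=f_m\circ e_m\circ f_{m-1}\circ\dots\circ f_1\circ e_1\circ f_0 .
$$

**Lemma 4.2.** *There are diffeomorphisms $g_0,\dots,g_m$ of $\mathbb R^n$ with $g_m\circ\dots\circ g_0=\mathrm{id}$, and constants $r_0>0$, $C\ge1$, such that the following holds. If $\|f-g\|_3\le r_0$ and $\|e-\mathrm{id}\|_3\le r_0$, and likewise for $f',e'$, then $\mathcal W$ is defined on $B$ and:*

**(a)** $\|\mathcal W(f;e)-\mathcal W(f';e')\|_2\le C(\|f-f'\|_2+\|e-e'\|_2)$.

**(b)** *If all $e_i$ equal one map $e$, and all $e_i'$ equal one map $e'$, then*
$$\|\mathcal W(f;e)-\mathcal W(f;e')-\tfrac12j(e-e')\|_2\le\eta\|e-e'\|_2 .$$

**(c)** $\operatorname{Lip}D^2\mathcal W(f;e)\le\frac12\max_i\operatorname{Lip}D^2e_i+C(\|e-\mathrm{id}\|_2+\|f-g\|_3)$.

**Proof.** *Step 1.* Choose a finite family $\mathcal L$ of matrices of positive determinant whose inverses span all matrices and sum to zero. For the inverses one can take a basis of matrices of positive determinant, multiplied by all diagonal sign matrices of determinant one.

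For $p\in\{0,\tau\mathbf e_1,\dots,\tau\mathbf e_n\}$ and $L\in\mathcal L$ put
$$h(x)=p+\rho L\big(x+\rho Y_{p,L}(x)\big).$$
The fields $Y_{p,L}$, chosen below, are polynomial on $B$ and compactly supported. For small $\tau$ and then small $\rho$, these maps $h_1,\dots,h_m$ are diffeomorphisms sending $B$ into $B_{1/2}$. Their number does not depend on $\tau$ or $\rho$.

We claim that the choices can be made so that
$$
\Big\|\sum_iM_i\cdot(\Delta\circ H_i)-\tfrac12j\Delta\Big\|_2\le\eta\|\Delta\|_2 \tag{4.1}
$$
for all $\Delta\in C^2(B)$, whenever $H_i$ and $M_i$ are sufficiently $C^2$-close to $h_i$ and $(Dh_i)^{-1}$.

In each term, split $\Delta$ into its affine Taylor polynomial at $p$ and a remainder. We have $H_i-p=O(\rho)$ and $M_i=O(1/\rho)$ in $C^2$, so the remainder contributes $O(\rho)\|\Delta\|_2$. The contribution of the affine part is continuous in $(H_i,M_i)$. At $(h_i,(Dh_i)^{-1})$ it equals
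$$
\rho^{-1}L^{-1}\Delta(p)+L^{-1}D\Delta(p)Lx-DY_{p,L}(x)L^{-1}\Delta(p)+O(\rho)\|\Delta\|_2 .
$$
The first terms cancel on summing over $L$. The second terms add up to $S(D\Delta(0))x+O(\tau)\|\Delta\|_2$, where $S$ is a linear operator on matrices, independent of $\tau$.

The third terms add up to $-\sum_pN_p(x)\Delta(p)$, where $N_p=\sum_LDY_{p,L}L^{-1}$. Any polynomial matrix $N_p$ can be obtained. Indeed, the $L^{-1}$ span all matrices, and $DY\,\mathbf e_k\mathbf e_k^T$ has an arbitrary $k$-th column and no other nonzero column.

Let $\nabla_\tau\Delta$ be the matrix with columns $(\Delta(\tau\mathbf e_k)-\Delta(0))/\tau$. It is linear in the values $\Delta(p)$ and equals $D\Delta(0)+O(\tau)\|\Delta\|_2$. Choose the $N_p$ so that
$$
\sum_pN_p(x)\Delta(p)=S(\nabla_\tau\Delta)x-\tfrac12\big(\Delta(0)+\nabla_\tau\Delta\,x\big).
$$
Taking $\tau$ small and then $\rho$ small proves (4.1).

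*Step 2.* Put $g_0=h_1$, $g_i=h_{i+1}\circ h_i^{-1}$ for $0<i<m$, and $g_m=h_m^{-1}$. By approximation it suffices to consider $C^3$ maps $f_i,e_i$.

Write $\mathcal W=O_i\circ e_i\circ H_i$. For small $r_0$, the map $H_i$ is $C^2$-close to $h_i$, and $M_i=DO_i\circ e_i\circ H_i$ is $C^2$-close to $(Dh_i)^{-1}$. In particular all intermediate points lie in $B$.

The derivative of $\mathcal W$ with respect to $e_i$ is $\Delta\mapsto M_i\cdot(\Delta\circ H_i)$. Derivatives with respect to the $f_i$ have the same form, with factors bounded in $C^2$. Integration along segments gives (a) and, by (4.1), (b).

In $D^3\mathcal W$, the terms containing $D^3e_i$ are $M_i\,D^3e_i(H_i)[DH_i,DH_i,DH_i]$. Their sum is $O(\rho^2)\max|D^3e_i|$. The other terms involve at most two derivatives of the $e_i$ and three of the $f_i$. Their sum vanishes for $f=g$, $e=\mathrm{id}$. As the $g_i$ are smooth, it is $O(\|e-\mathrm{id}\|_2+\|f-g\|_3)$. This gives (c). ∎

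### 4.3. Compositions of inexact maps

**Proposition 4.3.** *There are diffeomorphisms $G_1,\dots,G_l$ of $\mathbb R^n$ and $\delta_0>0$ with the following property. If $\tilde G_i$ is $\delta_0$-close to $G_i$ in $C^{2,1}(B_2)$ for each $i$, then every target is a $C^1(B)$ limit of finite compositions of the $\tilde G_i$, well defined on $B$.*

**Proof.** Take a small $r>0$. Let $\mathcal N$ be a finite $r/20$-net in the set of affine maps $\alpha$ with $\|\alpha\|_2\le r/4$. The list $G_i$ consists of:

- $g_0,\dots,g_{m-1}$, and $(\mathrm{id}+\alpha)\circ g_m$ for $\alpha\in\mathcal N$;
- the maps $x/2$ and $2x$;
- diffeomorphisms with 2-jets $x\pm q(x)$ at $0$, where $q$ runs over a fixed basis of homogeneous quadratic fields.

We take $\delta_0\ll r$. Let $\mathcal S$ be the set of $C^1(B)$ limits of compositions of the $\tilde G_i$. A composition of members of $\mathcal S$ belongs to $\mathcal S$ if its intermediate images lie in $\operatorname{int}B$.

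*Step 1: exact 1-jets.* Let $f^\alpha$ be the perturbed list $g_0,\dots,g_{m-1},(\mathrm{id}+\alpha)\circ g_m$. Put
$$
\mathcal T_\alpha(E)=\mathcal W(f^\alpha;\mathrm{id}+E,\dots,\mathrm{id}+E)-\mathrm{id},\qquad
\mathcal K=\{E:\|E\|_2\le r,\ \operatorname{Lip}D^2E\le C'r\}.
$$
Choose $C'$ large, then $r$ small, then $\delta_0$ small. By Lemma 4.2,
$$\mathcal T_\alpha(E)=\alpha+\tfrac12jE+\mathcal R_\alpha(E),$$
where $\mathcal R_\alpha$ is $\eta$-Lipschitz for $\|\cdot\|_2$ and $\|\mathcal R_\alpha\|_2\le2\eta r$ on $\mathcal K$. Together with (c), this shows that $\mathcal T_\alpha$ is a contraction of $\mathcal K$ into itself.

Write $E=(\beta,y)$ with $\beta=jE$ and $y=E-jE$. Then $\mathcal K$ is a product and $\|\cdot\|_2$ is the maximum norm. Call a graph $\beta=\gamma(y)$ *admissible* if $\gamma$ is 1-Lipschitz and $\|\gamma\|_2\le r/4$.

Given such a graph, choose $\alpha\in\mathcal N$ within $r/20$ of $\gamma(0)$. The point $\mathcal T_\alpha(\beta,y)$ lies on the graph exactly when
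$$
\beta=2\big[\gamma\big((1-j)\mathcal R_\alpha(\beta,y)\big)-\alpha-j\mathcal R_\alpha(\beta,y)\big].
$$
The right side is $4\eta$-Lipschitz and has norm at most $2(r/20+4\eta r)<r/4$. So the solutions form an admissible graph.

Start from any constant graph $\beta=\beta_*$ with $\|\beta_*\|_2\le r/4$, and repeat this step. We obtain $\alpha_1,\alpha_2,\dots$ such that each set $\mathcal T_{\alpha_1}\cdots\mathcal T_{\alpha_k}(\mathcal K)$ meets $\{jE=\beta_*\}$. These nested sets shrink to a point $E=\lim\mathcal T_{\alpha_1}\cdots\mathcal T_{\alpha_k}(0)$. Hence
$$
\text{for every affine }\beta_*\text{ with }\|\beta_*\|_2\le r/4\text{ there is }E\in\mathcal K\text{ with }jE=\beta_*,\ \mathrm{id}+E\in\mathcal S. \tag{4.2}
$$

*Step 2: exact scalings.* Let $G$ be one of the generators in the last two groups. By (4.2) we can precompose $\tilde G$ with a member of $\mathcal S$ so that the result has exactly the 1-jet of $G$ at $0$. The result is of class $C^{2,1}$ and is $O(r)$-close to $G$ in $C^2$.

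We obtain $f_-,f_+\in\mathcal S$ with 1-jets $x/2$ and $2x$. We also obtain members of $\mathcal S$ with 2-jets $x+\tilde q(x)$. For small $r$, these fields $\tilde q$ positively span all homogeneous quadratic fields.

We have $|2Df_-(x)-I|=O(r|x|)$, and the iterates of $f_-$ tend to $0$ geometrically. So $2^kf_-^k$ converges in $C^1(B)$ to an embedding $\phi$. In the same way $2^kf_+^{-k}$ converges to an embedding $\psi$. Therefore $f_+^k(2^{-k}\,\cdot)\to\psi^{-1}$ in $C^1$ on compact subsets of $\psi(\operatorname{int}B)$.

*Step 3: all maps.* Consider the maps that, on each relatively compact open part of their domain, are $C^1$ limits of $2^kF_k(2^{-k}\,\cdot)$ as $k\to\infty$. Here $F_k$ is a composition of members of $\mathcal S$ whose intermediate images of the relevant points lie in $\operatorname{int}B$. This class is closed.

It contains all affine maps $Lx+t$ with $L$ near $I$: apply (4.2) with the 1-jet $Lx+2^{-k}t$. A member of $\mathcal S$ with 2-jet $x+\tilde q(x)$ rescales to $x+2^{-k}\tilde q(x)+O(4^{-k})$ in $C^1$. Its iterates are an Euler scheme, so $\tilde q$ is available. By Lemma 4.1 the class contains every diffeomorphism $\Theta$ of $\mathbb R^n$.

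If $\Theta\phi(B)\subset\psi(\operatorname{int}B)$, it follows that
$$\psi^{-1}\Theta\phi=\lim f_+^kF_kf_-^k\in\mathcal S .$$
By the disc theorem such maps approximate every target. ∎

## 5. Construction of the network

Perturbations of vector fields are measured in a fixed $C^\nu$ norm, with $\nu$ large enough for the bifurcation results quoted below.

### 5.1. Equations and reduction

Put $\sigma_R(x)=R(\sigma(x/R)-\sigma(0))/\sigma'(0)$. This function is bounded, and it tends to $x$ in $C^\nu_{\rm loc}$ as $R\to\infty$. The *switching module* is
$$
\kappa\dot s=1-\kappa\xi s,\qquad \kappa\dot w_k=\sigma(\ell_k(s,z))-w_k,\qquad \dot z_i=\sigma(a_i\cdot w)-z_i\quad(i=1,2,3). \tag{5.1}
$$
The *generating module* is
$$
\begin{aligned}
\kappa\dot w'_k&=\sigma(\ell'_k(z,v))-w'_k,\\
\dot v_1&=\mu\big(\sigma_{R'}(a'\cdot w')-\lambda v_1\big),\\
\dot v_i&=\mu\big(\sigma_R(v_{i-1})-\lambda v_i\big)\quad(i=2,\dots,n).
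\end{aligned} \tag{5.2}
$$
Here $\ell_k,\ell'_k$ are affine functions. An affine change of each variable brings these equations to the form (2.1), without self-loops. For instance,
$$u=\frac{\sigma'(0)}{\mu R}v_i+\frac{\sigma(0)}{\mu\lambda}\quad\text{satisfies}\quad\dot u=\sigma(v_{i-1}/R)-\mu\lambda u .$$
The controller is $s$, the satellites are $w,w'$, and the readout is $\pi=2v$. For constant $\xi$, the variable $s$ converges to $1/(\kappa\xi)$. We may therefore use this limit as the parameter.

We need a standard approximation fact [26]: *every polynomial is a $C^\nu$ limit, on any compact set, of sums $\sum_ka_k\sigma(\ell_k)$ whose number of terms depends only on the degree and the number of variables.* Indeed, a polynomial is a combination of boundedly many powers $\ell^d$ of linear forms. Each power is a multiple of a limit of $d$-th divided differences in $t$ of $\sigma(t\ell+b)$, where $\sigma^{(d)}(b)\neq0$.

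We also use Fenichel's theorem [27]. For small $\kappa$, system (5.1)–(5.2) has an invariant graph over any given box of the slow variables $(z,v)$. The graph attracts exponentially, with a continuous asymptotic phase. It depends $C^\nu$-continuously on the network parameters and smoothly on the constant value of $s$. The reduced equations are
$$
\dot z=Z(z,s),\qquad \dot v=\mu V(z,v,s). \tag{5.3}
$$
As $\kappa\to0$, they converge in $C^\nu$ to the equations with the satellites at equilibrium. The first equation does not involve $v$, because (5.1) is autonomous. This stays true when the parameters are perturbed on the same digraph. For the satellite equations above, attraction to the graph is global in $w,w'$.

### 5.2. The switching module

Take a Smale horseshoe with nine legs. It is an orientation preserving embedding $P$ of a disc into its interior, which stretches nine horizontal strips $Q_{-4},\dots,Q_4$ across the square $Q=[-1,1]^2$. On the strips it is affine and diagonal, expands vertically, and contracts area. Let $O_i$ be the fixed point in $Q_i$.

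Push one bend of the horseshoe into the space between two legs, without changing the map on the strips. This gives a family $P_s$ in which $O_0$ has a quadratic homoclinic tangency at $s=1$, unfolding generically (see [23]). We shall use the following theorem.

**Newhouse theorem** ([21, 22]; see also [23, Ch. 6] and, for this formulation, [24]). *Let a sufficiently smooth one-parameter family of surface diffeomorphisms generically unfold a quadratic homoclinic tangency of a dissipative saddle. Then arbitrarily near the tangency parameter there is an open interval in which the parameters with a quadratic, generically unfolding homoclinic tangency of this saddle are dense.*

Suspend $P_s$ to a flow in a solid torus $\Omega$. Place $\Omega$ in the interior of a simplex with vertices $b_1,\dots,b_4\in(0,1)^3$. Fix $s_2=0.2$, $s_3=0.4$ and $s_4=0.6$. A partition of unity gives a smooth field $Z^0(z,s)$ on $[0,1]^3\times[0,2]$ such that:

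- for $s$ near $1$, its restriction to $\Omega$ is a small constant multiple of the suspension;
- it equals $b_1-z$ for $s$ near $0$, and $b_i-z$ for $s$ near $s_i$, $i=2,3,4$;
- $Z^0_i+z_i\in(0,1)$ everywhere.

Approximate the functions $\sigma^{-1}(Z_i^0+z_i)$ by sums of sigmoids. This defines $a_i$ and $\ell_k$ in (5.1), and the field $Z$ at $\kappa=0$ is as $C^\nu$-close to $Z^0$ as we wish. We fix these coefficients once and for all. They do not depend on $n$.

All trajectories of $z$ enter the cube $(0,1)^3$. For small $s$, the field $Z$ has a hyperbolic rest point $z_*(s)$ near $b_1$ that attracts the cube. Its Poincaré map, again denoted by $P_s$, has the horseshoe, and has the tangency at some $s_0$ near $1$.

An *occurrence* of a word $U=U_0\dots U_{k-1}$ in the nine symbols is an orbit segment $\zeta_t=(x_t,y_t)\in Q$, $0\le t\le k$, of $P_s$ with $\zeta_t\in Q_{U_t}$ for $t<k$. On each strip, $(x_{t+1},y_t)$ is a contracting function of $(x_t,y_{t+1})$. Hence the values $x_0,y_k,s$ determine a unique occurrence, and two occurrences of $U$ satisfy
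$$
|\zeta_t-\zeta_t'|\le C_2\big(\vartheta^t|x_0-x_0'|+\vartheta^{k-t}|y_k-y_k'|+|s-s'|\big). \tag{5.4}
$$
We take $\vartheta<1$ strictly larger than the contraction rates for points and for slopes in the invariant cones. The constants are uniform for nearby families. The *distance* between two occurrences is $d=\max_t|\zeta_t-\zeta'_t|+|s-s'|$.

Finally, choose a polynomial map $c:\mathbb R^3\to\mathbb R^4$ with $c(z_*(0))=0$ whose time average over the periodic orbit of $O_i$, at $s=s_0$, is $\operatorname{sgn}(i)\mathbf e_{|i|}$. For $i=0$ the average is zero. This is possible because the ten measures involved have disjoint supports. The map $c$ does not depend on $n$.

### 5.3. The generating module

Let $A$ be the shift matrix: $(Av)_1=0$ and $(Av)_i=v_{i-1}$. Choose a vector $\mathbf k$ so that the companion matrix $A+\mathbf e_1\mathbf k^T$ has distinct eigenvalues in $\sqrt{-1}\,\mathbb Z$. Put
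$$\omega(v)=(1,\ v_1^2,\ v_n,\ \mathbf k\cdot v).$$

**Lemma 5.1.** *On any ball, every diffeomorphism of $\mathbb R^n$ is a $C^3$ limit of evolution maps of*
$$\dot v=Av+(\mathsf c(t)\cdot\omega(v))\,\mathbf e_1$$
*with piecewise constant controls $\mathsf c(t)$ taking values on the coordinate axes of $\mathbb R^4$.*

**Proof.** Apply Lemma 4.1 to the closed class generated by these evolution maps. The field $A$ is available. Short strong controls make all $\pm\omega_i\partial_1$ available. The flow of $A+\mathbf e_1\mathbf k^T$ is periodic, so its negative is available, and hence so is $-A$.

The Lie algebra thus contains $\partial_1$, $v_1^2\partial_1$, $A$ and the matrix unit $E_{1n}$. The bracket of the first two gives $E_{11}$. The matrix identities
$$
[A,E_{i1}]=E_{i+1,1},\qquad [E_{i1},E_{1k}]=E_{ik}-\delta_{ik}E_{11},\qquad [A,E_{1k}]=E_{2k}-E_{1,k-1}
$$
give all linear fields, by induction on $i$ and downward induction on $k$. ∎

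Choose $r_*\ge4$ with $G_i(B_4)\subset B_{r_*-1}$ for all $i$. From now on the norms $\|\cdot\|_2,\|\cdot\|_3$ are taken on $B_{r_*}$, in the coordinate $v/r_*$. We use Lemma 4.2 in this coordinate.

We introduce *letters* $\mathsf g_0,\dots,\mathsf g_m$, $\mathsf G_1,\dots,\mathsf G_l$, and a reset letter $\mathsf r$. The *nominal map* of $\mathsf g_i$ is $r_*g_i(\cdot/r_*)$, and that of $\mathsf G_i$ is $G_i$. Let $\delta>0$ be a small constant depending only on $n$. The conditions on it appear in Section 6 and do not involve the network.

By Lemma 5.1, each nominal map is approximated within $\delta/4$ by some control. By fast switching, we may assume that these finitely many controls take values in $M\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_4\}$ for some $M$. For small $\lambda$ and large $R$, the same controls divided by $M$ give errors below $\delta/2$ in the system
$$
\dot v_1=p(\mathsf c,v)-\lambda v_1,\qquad \dot v_i=\sigma_R(v_{i-1})-\lambda v_i,\qquad p(\mathsf c,v)=M\mathsf c\cdot\omega(v)-\lambda v_1^3. \tag{5.5}
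$$

Choose a box $D=\prod[-d_i,d_i]\supset B_{r_*}$ as follows. For $i\ge2$, take $d_i>\sup|\sigma_R|/\lambda$. Then take $d_1$ so large that
$$p(c(z),v)\operatorname{sgn}v_1\le-1$$
whenever $z\in[0,1]^3$, $|v_1|\ge d_1$ and $|v_i|\le d_i$ for $i\ge2$.

For $\mathsf c=0$, system (5.5) is a cascade with a globally attracting hyperbolic rest point at $0$. We assign to $\mathsf r$ the zero control, held long enough to send $D$ into $B_{1/4}$.

Next take $R'$ large, so that $\sigma_{R'}(p)$ is $C^\nu$-close to $p=p(c(z),v)$ on $[0,1]^3\times D$. Let $D'$ be the box obtained from $D$ by enlarging $d_1$ beyond $\sup|\sigma_{R'}|/\lambda$. Every trajectory of (5.2) enters $D'$.

Choose $a'$ and $\ell_k'$ so that $\sum a'_k\sigma(\ell'_k)$ is $C^\nu$-close to $p$ on $[0,1]^3\times D'$. For the reduced system, $D$ then absorbs $D'$, and the field points strictly inward on $\partial D$.

The polynomial $p$ has degree independent of $n$ and involves only the six linear forms $z_1,z_2,z_3,v_1,v_n,\mathbf k\cdot v$. So the number of satellites $w'$ is bounded independently of $n$ and of the accuracy. The network has $n+N_0$ nodes.

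### 5.4. Encoding the letters

Each occurrence of a word determines a trajectory of $z$. Its *fibre map* is the corresponding evolution map of the $v$-equation in (5.3). It is an orientation preserving embedding of $D$ into $D$. Let $\theta_0=1/(2C)$, with $C$ from Lemma 4.2.

**Lemma 5.2.** *One can choose $\mu$ and represent each letter by a word of length at least $\ell$, with $\theta:=\vartheta^\ell\le\theta_0/2$, so that the following holds. Let $\kappa$ be small, $\mathbf P$ close to the constructed parameters, and $s$ close to $s_0$.*

**(L1)** *The fibre map of every occurrence of a letter other than $\mathsf r$ is within $\delta$ of its nominal map in $\|\cdot\|_3$. The fibre maps of $\mathsf r$ send $D$ into $B_{1/2}$.*

**(L2)** *Two occurrences of such a letter at distance $d$ have fibre maps with $\|f-f'\|_2\le C_1d$.*

**(L3)** *If they have the same $s$, the same $k\ge0$ preceding letters and the same $k$ following letters, then $\|f-f'\|_2\le2\delta\theta_0^k$.*

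**Proof.** Represent the control value $\operatorname{sgn}(i)\mathbf e_{|i|}$, held for time $t$, by $\lfloor t/(\mu T_i)\rfloor$ copies of the symbol $i$. Here $T_i$ is the period of the orbit of $O_i$.

By (5.4), an occurrence stays exponentially close to $O_i$ away from the ends of this block. So, in the time $\mu t$, the bounded function $c(z(t))$ converges weakly to the prescribed control as $\mu\to0$, uniformly over occurrences. System (5.5) is affine in the control, so its evolution maps converge in $C^3$. The approximations made in Section 5.3 act during a bounded slow time, and they can be made as accurate as needed. This proves (L1), which is an open condition.

A letter consists of $O(1/\mu)$ steps. The fibre map of one step is $\mathrm{id}+O(\mu)$ in $C^3$, and it depends on $(\zeta,s)$ with Lipschitz constant $O(\mu)$ in $C^2$. This gives (L2), with $C_1$ independent of $\mu$.

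For $k=0$, (L3) follows from (L1). For $k\ge1$, (5.4) and (L2) give the bound $4C_1C_2\vartheta^{k\ell}$. Since $\ell\to\infty$ as $\mu\to0$, this is at most $2\delta\theta_0^k$ for all $k\geq1$ when $\mu$ is small. ∎

We now fix $\mu$, then a small $\kappa$, then a small neighbourhood $\mathcal U$ of the resulting parameters. The accuracy of the approximations, $\kappa$ and $\mathcal U$ are also taken to meet the finitely many requirements of Section 6.4.

## 6. Proof of Theorem 3.1

Fix $\mathbf P\in\mathcal U$. The tangency of $O_0$ persists at a parameter close to $s_0$. The Newhouse theorem gives an interval $J$ of values of $s$, within the range of Lemma 5.2. Let $I$ be the corresponding interval of rates $\xi$.

### 6.1. Words that cancel their own errors

Define words in the letters by
$$
\mathsf w_0=\varnothing,\qquad \mathsf w_{K+1}=\mathsf g_0\,\mathsf w_K\,\mathsf g_1\,\mathsf w_K\cdots\mathsf w_K\,\mathsf g_m .
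$$
Letters act from left to right. The word $\mathsf w_K$ begins with $\mathsf g_0^K$ and ends with $\mathsf g_m^K$. The fibre map of $\mathsf w_{K+1}$ has the form $\mathcal W(f;e)$, where the $e_i$ are fibre maps of $\mathsf w_K$.

**Lemma 6.1.** *If $\delta$ is small, the fibre maps $F,F'$ of any two occurrences of $\mathsf w_K$ satisfy*
$$
\|F-\mathrm{id}\|_3\le C_4\delta,\qquad \|F-F'\|_2\le C_1(2C)^Kd, \tag{6.1}
$$
*where $d$ is their distance and $C_4$ depends only on $n$.*

**Proof.** Put $C_3=3(4C^2+C)$ and $C_4=2C(C_3+1)$, and assume $C_4\delta\le r_0$. We prove by induction the bounds
$$\|F-\mathrm{id}\|_2\le C_3\delta,\qquad \operatorname{Lip}D^2F\le C_4\delta,$$
the second inequality in (6.1), and one more estimate. If two occurrences have the same $s$ and share $k\geq0$ letters on each side, then
$$
\|F-F'\|_2\le4C\delta\theta_0^k. \tag{6.2}
$$
All these are trivial for $K=0$.

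Take two occurrences of $\mathsf w_{K+1}$ as in (6.2). Corresponding letters $\mathsf g_i$ share at least $k$ letters on each side, and corresponding copies of $\mathsf w_K$ share at least $k+1$. By Lemma 4.2(a), the difference of the fibre maps is at most
$$C(2\delta\theta_0^k+4C\delta\theta_0^{k+1})=4C\delta\theta_0^k .$$
Likewise, (a) and (L2) give the bound $C(C_1+C_1(2C)^K)d\le C_1(2C)^{K+1}d$.

In one occurrence of $\mathsf w_{K+1}$, replace the $m$ fibre maps of $\mathsf w_K$ by the first of them. By (a) and (6.2) with $k=0$, this costs at most $4C^2\delta$. Then (b) and (a) give
$$\|F-\mathrm{id}\|_2\le4C^2\delta+0.51\,C_3\delta+C\delta\le C_3\delta .$$
Finally, (c) gives $\operatorname{Lip}D^2F\le\frac12C_4\delta+C(C_3+1)\delta=C_4\delta$. ∎

The length of $\mathsf w_K$ is exponential in $K$. What matters below is that its sensitivity to the driving orbit is only $O((2C)^K)$, while $(2C\theta)^K\to0$.

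### 6.2. Stable cycles with a prescribed itinerary

**Lemma 6.2.** *For a dense set of $s_*\in J$ there are points $q^\pm\in Q$ and an integer $k_0$, with $P_{s_*}^{k_0}q^-=q^+$, such that the following holds for all large $K$. If a word $U$ begins with $\mathsf r\mathsf g_0^K$ and ends with $\mathsf g_m^K$, then for some $s$ it has an occurrence $\zeta_0,\dots,\zeta_k$ with*
$$
P_s^{k_0}\zeta_k=\zeta_0,\qquad |s-s_*|+|\zeta_0-q^+|+|\zeta_k-q^-|=O(\theta^K).
$$
*This orbit is a hyperbolic sink of minimal period $k+k_0$. All bounds are uniform in $U$.*

**Proof.** Start at one of the homoclinic tangency parameters of $O_0$ that are dense in $J$.

Consider the local unstable curve whose past is $\cdots\mathsf g_m\mathsf g_m$ followed by $i$ symbols $0$. By the inclination lemma it converges to that of $O_0$ as $i\to\infty$, in $C^2$ jointly with the parameter. The same holds for the local stable curve whose future is $i$ symbols $0$ followed by $\mathsf r\mathsf g_0\mathsf g_0\cdots$. A generically unfolding quadratic tangency persists under such perturbations. We include the $2i$ extra steps in the connecting orbit.

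Thus, at some $s_*$ arbitrarily near the starting parameter, we have the following. The local unstable curve $x=X(y,s)$ with past $\mathsf g_m^\infty$ is mapped by $P_s^{k_0}$ tangent to the local stable curve $y=Y(x,s)$ with future $\mathsf r\mathsf g_0^\infty$. Let $q^-=(x^-,y^-)$ and $q^+=(x^+,y^+)$ be the two points of the tangency orbit on these curves. Put
$$(\bar x,\bar y)(y,s)=P_s^{k_0}(X(y,s),y),\qquad \chi=\bar y-Y(\bar x,s).$$
At $(y^-,s_*)$ we have $\chi=\chi_y=0$ and $\chi_s\chi_{yy}\ne0$.

For $(x,y,s)$ near $(x^+,y^-,s_*)$, take the occurrence of $U$ with $x_0=x$ and $y_k=y$. By (5.4),
$$\zeta_0=(x,Y(x,s))+O(\theta^K),\qquad \zeta_k=(X(y,s),y)+O(\theta^K).$$
Let $(m_{ab})=DP_s^k(\zeta_0)$. Then $m_{12}/m_{22}$ is the slope of the image of the vertical direction, and $-m_{21}/m_{22}$ is the slope of the preimage of the horizontal direction. Slopes in the invariant cones are contracted, with Lipschitz dependence on the base point. So these two numbers equal $X_y$ and $Y_x$ up to $O(\theta^K)$. Also $\det(m_{ab})/m_{22}^2=O(\theta^K)$. Therefore
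$$
m_{22}^{-1}DP_s^k(\zeta_0)=(X_y,1)^T(-Y_x,1)+O(\theta^K).
$$

Consider the three equations
$$
P_s^{k_0}\zeta_k-\zeta_0=0,\qquad m_{22}^{-1}\operatorname{tr}DP_s^{k+k_0}(\zeta_0)=0 .
$$
Their left side is continuous in $(x,y,s)$. It differs by $O(\theta^K)$ from the $C^1$ map
$$\big(\bar x-x,\ \ \bar y-Y(x,s),\ \ \bar y_y-Y_x(x,s)\bar x_y\big).$$
On $x=\bar x$ the last two components are $(\chi,\chi_y)$, so this map has a nondegenerate zero at $(x^+,y^-,s_*)$. By Brouwer's theorem the equations have a solution within $O(\theta^K)$ of it.

The derivative along this periodic orbit has trace zero. Its determinant has modulus less than one, because the strips contract area and $k_0$ is fixed. Both multipliers therefore lie inside the unit circle.

If the minimal period were smaller, then for $k>k_0$ the occurrence of $U$ would contain the whole orbit. The orbit would lie in the horseshoe and be a saddle, which it is not. ∎

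### 6.3. Proof of (ii)

Since $\pi=2v$, we regard $\Phi$ as a map of $B_{1/2}$ into its interior. Fix $s_*$ as in Lemma 6.2. For each $K$ consider the following *reference occurrences*, all at $s=s_*$:

1. for each $i$, the word $\mathsf w_K\mathsf G_i\mathsf w_K$ in the orbit with itinerary $\mathsf g_m^\infty\,\mathsf w_K\mathsf G_i\mathsf w_K\,\mathsf g_0^\infty$;
2. the word $\mathsf w_K$ in the forward orbit with itinerary $\mathsf r\,\mathsf w_K\,\mathsf g_0^\infty$ and initial abscissa $x^+$;
3. the word $\mathsf w_K$ in the backward orbit with itinerary $\mathsf g_m^\infty\mathsf w_K$ and final ordinate $y^-$.

By (L1), (6.1) and the Arzelà–Ascoli theorem, their fibre maps converge in $C^2$ along a subsequence of $K$. Denote the limits by $\tilde G_i$ (on $B_3$), $e_-$ and $e_+$ respectively.

The maps $e_\pm$ are $O(\delta)$-close to the identity, and $\tilde G_i$ is $O(\delta)$-close to $G_i$ in $C^{2,1}$. The constants depend only on $n$. We take $\delta$ so small that Proposition 4.3 applies to the $\tilde G_i$, that $e_-(B_{1/2})\subset\operatorname{int}B$, and that $e_+^{-1}$ sends $B_{1/2}$ into $\operatorname{int}B$.

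Let $\Xi:D\to B_{1/2}$ be the fibre map along the tangency orbit, from $q^-$ to $q^+$ and then through the letter $\mathsf r$. None of the maps $\tilde G_i,e_\pm,\Xi$ depends on the target.

Apply the disc theorem to the embeddings $e_-\Xi|_{B_{1/2}}$ and $\Phi$, identifying $\operatorname{int}B_{1/2}$ with $\mathbb R^n$. We obtain an orientation preserving embedding $\Psi:B\to\operatorname{int}B_{1/2}$ such that $\Psi e_-\Xi$ is as $C^1$-close to $\Phi$ as we wish. By Proposition 4.3, the map $e_+^{-1}\Psi$ is approximated by a composition $\tilde G_{i_p}\cdots\tilde G_{i_1}$. Hence we can arrange that
$$
\hat\Phi=e_+\circ\tilde G_{i_p}\circ\dots\circ\tilde G_{i_1}\circ e_-\circ\Xi
$$
sends $D$ into $\operatorname{int}B_{1/2}$ and approximates $\Phi$ with the required accuracy.

Keep $i_1,\dots,i_p$ fixed and apply Lemma 6.2 to
$$
U_K=\mathsf r\ \mathsf w_K\ (\mathsf w_K\mathsf G_{i_1}\mathsf w_K)\cdots(\mathsf w_K\mathsf G_{i_p}\mathsf w_K)\ \mathsf w_K .
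$$
We obtain parameters $s^{(K)}=s_*+O(\theta^K)$ and stable cycles $\mathcal O_K$ of the $z$-equation.

Each bracket in $U_K$ is preceded by $\mathsf g_m^K$ and followed by $\mathsf g_0^K$. By (5.4), its occurrence in the cycle is at distance $O(\theta^K)$ from its reference occurrence. The same holds for the first and last copies of $\mathsf w_K$, by the estimates for $\zeta_0$ and $\zeta_k$.

By (6.1) and (L2), the corresponding fibre maps differ from the reference ones by $O((2C\theta)^K)\to0$. The fibre map from $\zeta_k$ to $\zeta_0$ and through $\mathsf r$ tends to $\Xi$ by continuity. So the return map of the fibre over $\zeta_k$ converges to $\hat\Phi$ in $C^1(D)$ along our subsequence.

Let $\mathcal M$ be the part of the slow manifold over $\mathcal O_K\times D$. It is asymptotically stable, since the slow manifold attracts, $\mathcal O_K$ is a stable cycle, and $D$ absorbs. For large $K$ it is an $\epsilon$-realization of $\Phi$.

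The cycle is hyperbolic, so the realization persists for $s$ in a neighbourhood of $s^{(K)}$. These open sets accumulate at $s_*$, and the points $s_*$ are dense in $J$. This proves (ii). ∎

### 6.4. Proof of (i) and (iii)

We use the reduction principle for systems with bounded orbits [28]. A compact set that is asymptotically stable within an asymptotically stable invariant set is asymptotically stable in the whole space. The same holds for global asymptotic stability.

*Rest state.* Since $c(z_*(0))=0$, we can choose $s_1>0$ so that $Mc(z_*(s))$ is as small as we wish for $0\le s\le s_1$. The field $V(z_*(s),\cdot,s)$ is then $C^1(D)$-close to (5.5) with $\mathsf c=0$. It therefore has a hyperbolic rest point that attracts $D$.

Take $\xi_1$ so large that $s$ converges into $[0,s_1]$ for all $\xi\ge\xi_1$ and $\mathbf P\in\mathcal U$. Apply the reduction principle in turn to the controller, the satellites, $z$ and $v$. This gives (i).

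*Switching.* Put $\xi_i=1/(\kappa s_i)$ for $i=2,3,4$. Start at $b_1$ and follow the fields $b_i-z$ for times $t_i$, $i=2,3,4$. The endpoint $\mathcal E_0(t_2,t_3,t_4)$ defines a homeomorphism of $(0,\infty)^3$ onto the open simplex. Choose a closed convex set $\Sigma$ in this open simplex, containing $\Omega$ in its interior.

Now start the full switching module at its rest state for $\xi_1$. Apply the three pulses, and then hold a rate $\xi\in I$. Regard $s$ and $w$ as fast variables. They form a stable cascade, and they settle in time $O(\kappa\log(1/\kappa))$ after each switch.

The trajectory thus reaches a neighbourhood of the slow manifold, where the asymptotic phase is defined. Let $\mathcal E(t_2,t_3,t_4)$ be the $z$-coordinate of its asymptotic phase at time $\sqrt\kappa$ after the last switch. This map is continuous. On the compact set $\mathcal E_0^{-1}(\Sigma)$ it is uniformly close to $\mathcal E_0$, provided $Z$ is close to $Z^0$, $\kappa$ is small and $\mathcal U$ is small. By Brouwer's theorem its image contains $\Omega$.

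Choose the pulse lengths so that $\mathcal E$ lies on the stable cycle underlying $\mathcal M$. The switching module then converges to this cycle. The basin of the cycle is open, so the same pulses work for all states near the rest state. A long enough reset brings any bounded set that near.

Once the switching module converges to its cycle, the generating module approaches the slow manifold over $D$. Hence the whole network converges to $\mathcal M$. This proves (iii) and Theorem 3.1. ∎

## 7. Proofs of Corollary 3.2 and Theorem 3.3

**Proof of Corollary 3.2.** The targets have a countable $C^1$-dense subset. Intersect the open dense sets given by (ii) over this subset and over $\epsilon=1,\frac12,\frac13,\dots$. By Baire's theorem we obtain a residual set of $\xi$ for which all targets are realized with all accuracies.

A hyperbolic attractor persists, up to conjugacy, under $C^1$-small perturbations. So a sufficiently accurate realization of $\Phi$ contains the suspension of a conjugate of $\Phi|_\Lambda$, asymptotically stable within $\mathcal M$. By the reduction principle it is asymptotically stable in $\mathbb R^N$. ∎

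**Proof of Theorem 3.3.** Take a target with a hyperbolic repelling fixed point in $\operatorname{int}B$. An accurate realization contains a periodic orbit with $n$ multipliers of modulus greater than one, and the trivial multiplier $1$.

Since $W_{ii}=0$, the divergence of (2.1) is $-\sum\lambda_i<0$. The product of all multipliers is therefore less than one, so there is at least one more multiplier. ∎

## 8. Conclusion and discussion

The repertoire of a switchable network need not be stored in its weights. A switching module of fixed size, driving a chain of $n$ output nodes, gives one response time access to all $n$-dimensional targets. The weights need only finite precision; for example, they can be rational. At a generic response time in $I$, the regimes coexist and are selected by the lengths of three pulses.

The result has several limits.

- It concerns return maps, whereas [4] realizes vector fields. For the logistic sigmoid some such change is unavoidable. Khovanskii's theorem [29] bounds the number of nondegenerate rest points in terms of $N$, so no fixed network reproduces all vector fields with their rest points.
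- The interval $I$, the windows of $\xi$ and the pulse lengths depend on the actual parameters $\mathbf P$. We give no lower bounds for the windows or the basins, and the periods produced by the proof are very long.
- Openness holds on the given digraph, which, like the modular network of [4], has no edges from the generating module to the switching module.

It remains open here whether the theorem survives weak feedback between the modules, and whether $n+2$ nodes already suffice.
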